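# Adaptive Least Squares on Finite Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence sets for least squares underlie most methods for linear bandits and sequential experiments. When actions are chosen adaptively, the squared radius is usually taken to be of order $d\log t$, and for unrestricted actions this cannot be improved. This paper determines the radius when actions come from a set of $K$ vectors in $\mathbb R^d$. For $r$ linear functionals of the parameter, a squared radius of
$$2\log(1/\delta)+2r\log\log t+O\big(d\log(eK/d)\big),$$
plus a lower-order term, is valid at all times, with no assumption on the policy, on norms, or on conditioning. A law of the iterated logarithm follows whose exact constant is $r$, whatever the number of nuisance parameters. The term $d\log(eK/d)$ is necessary for least squares. When $K\ge d^2$ and the horizon is at least $K^3$, no estimator improves on any of the three terms by more than a constant factor.

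## 1 Introduction

Least squares is the standard estimator in linear bandits and sequential experiments. If actions are fixed in advance, the squared error in a linear functional, measured in standard errors, is of order $\log(1/\delta)$ with probability $1-\delta$. If actions depend on earlier outcomes, this fails. The usual remedy is the self-normalized bound of [1], which adds a term of order $d\log t$ and requires regularization and norm bounds. Feedback designs going back to [7] show that this term is necessary, both for ridge regression [8] and for arbitrary estimators [6]. Without norm bounds or other restrictions on the actions, no nontrivial self-normalized bound exists for $d>1$ [2].

These lower bounds use more and more distinct actions as the horizon grows. Many experiments offer a fixed menu of $K$ actions, and for them the correct radius has, to our knowledge, remained open. Treating actions as independent arms and applying the inequalities of Kaufmann and Koolen [5] replaces $d\log t$ with a multiple of $K\log\log t$, which discards the linear structure. The bound of [14] is of order $\log\log t+d\log\kappa_t$, but the condition number $\kappa_t$ of the design can be of order $t$ even with two actions. Closest to our work, Lattimore and Szepesvári [9, Theorem 8] state a squared radius of $2(1+1/\log n)\log(1/\delta)+O(d\log(d\log n))$ for finite action sets and sufficiently large horizons $n$, and [13] gives a related bound for ridge regression. In all of these bounds, the worst-case growth with time is multiplied by $d$ or $K$, even if only one functional is of interest.

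In this paper, we show that dimension and time enter separately. Nuisance parameters cost $d\log(eK/d)$ once. The leading growth with time is $2\log\log t$ per functional of interest, which is the rate for a single Gaussian mean. We prove matching lower bounds for both terms. One consequence concerns best-arm identification. The stopping threshold $\log((1+\log t)/\delta)$, used without proof in the experiments of [4], has a valid leading dependence on $t$ and $\delta$.

The analysis works with action counts. Lu and Van Roy [11] handle adaptivity by a union bound over count vectors in place of action sequences, which costs $K\log(t+1)$. We show that, for least squares, count vectors and their associated weights fall into only $e^{O(d\log(eK/d))}(\log t)^r$ classes. Each class has a covering number that does not depend on $t$.

## 2 Problem formulation

Let $\mathcal A\subset\mathbb R^d$ be a set of at most $K$ actions that spans $\mathbb R^d$, so that $K\ge d$. Random variables are defined with respect to a filtration $(\mathcal F_t)$. At each time $t=1,2,\dots$, an $\mathcal F_{t-1}$-measurable action $A_t\in\mathcal A$ is selected, and we observe
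$$Y_t=\theta^\top A_t+W_t.$$
The parameter $\theta\in\mathbb R^d$ is arbitrary. The noise $W_t$ is $\mathcal F_t$-measurable and satisfies $\mathbb E[e^{\lambda W_t}\mid\mathcal F_{t-1}]\le e^{\lambda^2/2}$ for all $\lambda\in\mathbb R$. Our lower bounds use independent $N(0,1)$ noise.

Let $V_t=\sum_{s\le t}A_sA_s^\top$. The least squares estimate is $\hat\theta_t=V_t^\dagger\sum_{s\le t}A_sY_s$, where $\dagger$ denotes the pseudoinverse. A functional $v^\top\theta$ is estimable when $v\in\operatorname{range}(V_t)$, and its nominal standard error is then $\|v\|_t=(v^\top V_t^\dagger v)^{1/2}$.

Fix a subspace $U\subseteq\mathbb R^d$ of dimension $r\ge1$, which contains the functionals of interest. We measure the error of an estimate $\tilde\theta$ by
$$\mathrm{Err}_t(\tilde\theta)=\sup\left\{\big(v^\top(\tilde\theta-\theta)\big)^2:\ v\in U\cap\operatorname{range}(V_t),\ \|v\|_t\le1\right\}.$$
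Two examples mark the extremes.

**Example 1. (one functional)** Let $U$ be spanned by $v$, such as the difference of two actions. A bound $\mathrm{Err}_t(\hat\theta_t)\le\beta$ says that the interval $v^\top\hat\theta_t\pm\sqrt\beta\,\|v\|_t$ contains $v^\top\theta$. The other $d-1$ directions are nuisance parameters.

**Example 2. (confidence ellipsoid)** Let $U=\mathbb R^d$. Then $\mathrm{Err}_t(\hat\theta_t)=(\hat\theta_t-\theta)^\top V_t(\hat\theta_t-\theta)$.

Throughout, $c$ and $C$ denote positive absolute constants, and $D=d\log(eK/d)\ge d$.

## 3 Algorithms

Our confidence sets are centered at $\hat\theta_t$ and have squared radius
$$\beta_r(t,\delta)=2x_t+C_0D+C_0\,d\log(1+x_t/d),\qquad x_t=\log\frac{(1+\log t)^r}{\delta}.$$
The proof allows $C_0=2000$, a value we have not tried to optimize. The radius depends on the action set only through $d$ and $K$, and the sets are equivariant under linear changes of coordinates.

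For a concrete use, consider identifying an action that maximizes $\theta^\top a$. Algorithm 1 is the usual generalized likelihood ratio stopping rule [3, 4] with our radius as its threshold. It can be combined with any sampling rule.

> **Algorithm 1** StopAndRecommend
>
> For $t=1,2,\dots$
> 1. **Act:** select $A_t\in\mathcal A$.
> 2. **Observe:** $Y_t$.
> 3. **Update:** $V_t$ and $\hat\theta_t$.
> 4. **Test:** stop and return $a$ if, for every $b\ne a$, we have $a-b\in\operatorname{range}(V_t)$ and $(a-b)^\top\hat\theta_t>\sqrt{\beta_1(t,\delta/K)}\,\|a-b\|_t$.

## 4 Analysis of least squares

Our main result establishes that the radius is valid.

**Theorem 3.** *For every $\mathcal A$, $U$, $\theta$, policy, and $\delta\in(0,1)$,*
$$\mathbb P\left(\mathrm{Err}_t(\hat\theta_t)\le\beta_r(t,\delta)\ \text{ for all }t\ge1\right)\ge1-\delta .$$

Since $d\log(1+x/d)\le x$, the squared radius is always of order
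$$d\log(eK/d)+r\log(1+\log t)+\log(1/\delta).$$
For fixed $d$ and $K$, it equals $(2+o(1))x_t$ as $t\to\infty$ or $\delta\to0$.

**Corollary 4.** *Under any sampling rule, Algorithm 1 returns a suboptimal action with probability at most $\delta$. If $\mathcal A$ is the standard basis, the same holds with squared threshold $2x+C\log(e+x)$, where $x=\log(K(1+\log t)/\delta)$.*

*Proof.* Fix an optimal action $a^*$. If a suboptimal $a$ is returned, then $v=a-a^*$ satisfies $v^\top(\hat\theta_t-\theta)>\sqrt{\beta_1(t,\delta/K)}\,\|v\|_t$. Apply Theorem 3 to each such $v$. For the standard basis, the comparison involves only the samples of $a$ and $a^*$. We may therefore replace all other actions by zero and apply the theorem in dimension two with three actions. ∎

Half of the squared statistic is the Gaussian log-likelihood ratio. On that scale, the threshold is $\log((1+\log t)/\delta)$ to leading order. The threshold of [3] for linear bandits grows as $d\log t$, and that of [5] for independent arms pays a separate iterated logarithm for each arm in the comparison.

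We sketch the proof of Theorem 3 here and give it in full in Appendix A.

*Sketch of Proof.* Let $n$ be the vector of action counts at time $t$, and write $\langle p,p'\rangle_n=\sum_an_ap_ap'_a$. The error in direction $v$ is $\sum_sp_{A_s}W_s$, with weights $p_a=a^\top V_t^\dagger v$. For deterministic $p$ this sum is a martingale. We need to cover the possible weights, and the difficulty is that the relevant norm $\|\cdot\|_n$ varies with the counts.

The normal equations say that $p$ is $\langle\cdot,\cdot\rangle_n$-orthogonal to the nuisance directions. So if $p'$ is the weight vector of any other design, $\langle p,p'\rangle_n$ depends on $p'$ only through its image in an $r$-dimensional quotient. If $p$ and $p'$ also have the same signs, then
$$\sum_an_a|p_a||p'_a|=\langle p,p'\rangle_n .$$
Thus $r$ scale parameters control a weighted $\ell_1$ norm of all $K$ coordinates. Fixing the signs costs $O(D)$ in the union bound, and fixing the scales costs $r\log\log t+O(D)$.

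Within each resulting class, a convexity argument gives a single vector $b$ such that $\sum_a|p_a|/b_a\le K$ and $\sum_an_a|p_a|b_a\le3$ for every member. We round $p_a$ toward zero to a multiple of $b_a/m$. By the first inequality, there are only $e^{O(D)}m^d$ rounded vectors. By the second, the rounding error is at most $\sqrt{3/m}$ in each member's own norm. Neither bound involves $t$, and chaining over $m$ completes the proof. ∎

## 5 Lower bounds

We now show that each term of the radius is needed. The first result identifies the exact coefficient of $\log\log t$ for every action set and every subspace.

**Theorem 5.** *For every $\mathcal A$, $U$, $\theta$, and policy,*
$$\limsup_{t\to\infty}\frac{\mathrm{Err}_t(\hat\theta_t)}{2\log\log t}\le r\quad\text{almost surely}.$$
*With standard normal noise, for every $\mathcal A$, $U$, and $\theta$, some policy attains equality almost surely.*

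Hence a single functional obeys the classical upper bound of the law of the iterated logarithm under every adaptive design on a finite set. At finite horizons, however, the nuisance parameters do matter.

**Theorem 6.** *For all $2\le d\le K$, there are an action set, a one-dimensional $U$, and a deterministic policy such that, with $\theta=0$ and standard normal noise,*
$$\mathbb P\left(\mathrm{Err}_t(\hat\theta_t)\ge c\,d\log(eK/d)\ \text{ for some }t\le K^3\right)\ge1/2 .$$

One might hope that debiasing, or knowledge of the policy, would remove these costs. Let $\beta^*(d,K,r,T,\delta)$ be the infimum of all $\beta$ with the following property. For every action set of size at most $K$, every $U$ of dimension $r$, and every policy, there are estimators $\tilde\theta_t$ such that, under standard normal noise,
$$\mathbb P\left(\mathrm{Err}_t(\tilde\theta_t)\le\beta\ \text{ for all }t\le T\right)\ge1-\delta\qquad\text{for all }\theta.$$
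The estimators may depend on the policy.

**Theorem 7.** *If $d\ge2$, $1\le r\le d$, $K\ge d^2$, $T\ge K^3$, and $\delta\le1/10$, then*
$$c\ \le\ \frac{\beta^*(d,K,r,T,\delta)}{d\log K+r\log\log T+\log(1/\delta)}\ \le\ C .$$

The proofs are in Appendices B and C. The $d\log K$ term comes from a feedback design of the kind used in [6, 7, 8], which we quantize to a finite grid.

## 6 Conclusion

On a finite action set, the price of adaptivity for least squares has two parts. One, of order $d\log(eK/d)$, does not grow with time. The other, $2r\log\log t$, depends only on how many functionals are estimated. Least squares is minimax optimal up to constants once $K\ge d^2$ and $T\ge K^3$.

We have not determined the minimax radius over all estimators for $K<d^2$. The constant $C_0$ is also too large for practical use at moderate horizons, and reducing it would be valuable.

## A Proof of Theorem 3

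The radius increases with $K$, so assume $|\mathcal A|=K$. We use two standard counting facts, valid for $N\ge k\ge1$. First, $\sum_{i\le k}\binom Ni\le(eN/k)^k$. Second, $N$ affine functions on a $k$-dimensional space realize at most
$$\sum_{i\le k}2^i\binom Ni\le(2eN/k)^k\tag{1}$$
sign vectors in $\{-,0,+\}^N$.

Define the subspaces of $\mathbb R^{\mathcal A}$
$$L=\{(a^\top u)_a:u\in\mathbb R^d\},\qquad L_0=\{(a^\top u)_a:u\in U^\perp\}.$$
Since $\mathcal A$ spans $\mathbb R^d$, their dimensions are $d$ and $d-r$. For a vector $n$ of nonnegative integer counts, let $V(n)=\sum_an_aaa^\top$, $\langle p,p'\rangle_n=\sum_an_ap_ap'_a$, and $\|p\|_n^2=\langle p,p\rangle_n$.

Let $\mathcal P_T$ be the set of pairs $(n,p)$ such that $\sum_an_a\le T$ and $p_a=a^\top V(n)^\dagger v$ for some $v\in U\cap\operatorname{range}V(n)$ with $v^\top V(n)^\dagger v\le1$. This set is deterministic. It is bounded because there are finitely many $n$. Every pair in it satisfies
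$$p\in L,\qquad\|p\|_n\le1,\qquad\langle p,g\rangle_n=0\ \text{ for all }g\in L_0.\tag{2}$$
Indeed, $\|p\|_n^2=v^\top V(n)^\dagger v$, and if $g_a=a^\top u$ with $u\in U^\perp$, then $\langle p,g\rangle_n=u^\top V(n)V(n)^\dagger v=u^\top v=0$.

Let $N_t$ be the action counts at time $t$, and let $X_t(g)=\sum_{s\le t}g_{A_s}W_s$. For $v\in\operatorname{range}(V_t)$ we have $v^\top(\hat\theta_t-\theta)=v^\top V_t^\dagger\sum_sA_sW_s$. The set of admissible $v$ is symmetric, so for $t\le T$,
$$\sqrt{\mathrm{Err}_t(\hat\theta_t)}=\sup\{X_t(p):(N_t,p)\in\mathcal P_T\}.\tag{3}$$

The first lemma contains all of the dependence on the horizon. It uses the fact that $p$ and $(n_ap_a)_a$ lie in a common orthant, which also underlies the bounds on weighted projections in [12].

**Lemma 8.** *Let $T=2^J$ for an integer $J\ge1$. Then $\mathcal P_T$ can be partitioned into at most $e^{6D}J^r$ classes with the following properties. Each class has a vector $\sigma\in\{\pm1\}^{\mathcal A}$ such that $\sigma_ap_a\ge0$ for all of its members and all $a$. Any two members $(n,p)$ and $(n',p')$ of a class satisfy*
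$$\sum_an_a|p_a||p'_a|\le3 .$$

*Proof.* We attach three labels to each pair $(n,p)$. The first is $\sigma$, where $\sigma_a=1$ if $p_a\ge0$ and $\sigma_a=-1$ otherwise. By (1), it takes at most $2^de^D$ values.

Next, consider the polyhedron
$$\{z\in p+L_0:\ \sigma_az_a\ge0\text{ for all }a\}.$$
It contains $p$, and it contains no line because it lies in an orthant. The linear function $\sum_{a:n_a>0}\sigma_az_a$ is nonnegative on it and therefore attains its minimum at a vertex $z$. By (2), $|p_a|\le1$ whenever $n_a>0$. Comparing $z$ with $p$ gives
$$|z_a|\le\sum_{a':n_{a'}>0}|p_{a'}|\le T\qquad\text{whenever }n_a>0.\tag{4}$$
Since $z$ is a vertex, it vanishes on a set $B$ of $d-r$ coordinates that are linearly independent as functionals on $L_0$. The second label is $B$, which takes at most $\binom K{d-r}\le e^D$ values.

The vector $z$ lies in $\{g\in L:g_B=0\}$, which has dimension $r$. The third label is the sign vector of the numbers $\sigma_az_a-2^i$, for $a\in\mathcal A$ and integers $-J\le i\le J$. Given $\sigma$ and $B$, by (1) it takes at most
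$$\big(2eK(2J+1)/r\big)^r\le(6J)^re^D$$
values, where we used $(eK/r)^r\le(eK/d)^d$. Put pairs with equal labels in the same class. The number of classes is at most $12^de^{3D}J^r\le e^{6D}J^r$.

Now take two members of a class, with vertices $z$ and $z'$. Suppose $n_a>0$. By (4), there is a smallest $i\in[-J,J]$ with $|z_a|\le2^i$. The third labels agree, so
$$|z'_a|\le2^i\le2|z_a|+1/T.$$
The vectors $p,p',z,z'$ lie in the same orthant, and both $p-z$ and $p'-z'$ belong to $L_0$. Using (2),
$$\sum_an_a|p_a||p'_a|=\langle p,p'\rangle_n=\langle p,z'\rangle_n\le2\langle p,z\rangle_n+\frac1T\sum_an_a|p_a|\le2\|p\|_n^2+1\le3.\qquad∎$$

We next choose one scale per coordinate for a whole class, by the standard device of maximizing a product of coordinates over a convex set.

**Lemma 9.** *For each class there are a set $I\subseteq\mathcal A$ and numbers $b_a>0$, $a\in I$, such that every member $(n,p)$ has $p_a=0$ for $a\notin I$ and*
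$$\sum_{a\in I}\frac{|p_a|}{b_a}\le K,\qquad\sum_{a\in I}n_a|p_a|b_a\le3 .$$

*Proof.* Let $I$ be the set of coordinates on which some member is nonzero. Let $Q$ be the closed convex hull of the vectors $(|p_a|)_{a\in I}$ of the class. It is compact and contains a strictly positive vector. Let $b$ maximize $\sum_{a\in I}\log b_a$ over $Q$. The derivative at $b$ in the direction $|p|-b$ is nonpositive, so $\sum_a|p_a|/b_a\le|I|\le K$.

For the second claim, fix $(n,p)$. By Lemma 8, the linear inequality $\sum_an_a|p_a|y_a\le3$ holds for $y=|p'|$, for every member $(n',p')$. It therefore holds on $Q$, and in particular at $b$. ∎

For an integer $m\ge1$, define the rounded vector $[p]_m$ to be zero outside $I$ and to have coordinates
$$\sigma_a\frac{b_a}m\left\lfloor\frac{m|p_a|}{b_a}\right\rfloor,\qquad a\in I.$$

**Lemma 10.** *Every member $(n,p)$ of a class satisfies $\|p-[p]_m\|_n^2\le3/m$. As $(n,p)$ ranges over the class, $[p]_m$ takes at most $e^{5D}m^d$ values.*

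*Proof.* The rounding error in coordinate $a$ is at most $\min(|p_a|,b_a/m)$, so its square is at most $|p_a|b_a/m$. The first claim follows from Lemma 9.

For the second, let $y=(m\sigma_ap_a/b_a)_{a\in I}$. This vector is nonnegative, its coordinates sum to at most $mK$, and it lies in a subspace $L'$ of dimension $k\le d$ that depends only on the class. We count the possible values of $\lfloor y\rfloor$.

Let $y^*$ be a vertex of the nonempty polytope $\{y'\in L':\lfloor y\rfloor\le y'\le\lfloor y\rfloor+1\}$. It is determined by $k$ of its coordinates, whose values are nonnegative integers with sum at most $mK+k\le2mK$. The number of possible $y^*$ is thus at most
$$\binom Kk\binom{3mK}k\le e^D\cdot(3m)^de^D .$$

The vector $\lfloor y\rfloor$ is determined by $y^*$ and the sign vector of $y-y^*$. To see this, note that if $y_a^*$ is not an integer, then $\lfloor y_a\rfloor=\lfloor y_a^*\rfloor$. If it is an integer, then $\lfloor y_a\rfloor$ equals $y_a^*$ when $y_a\ge y_a^*$ and $y_a^*-1$ otherwise. Since $y-y^*\in L'$, (1) bounds the number of sign vectors by $2^de^D$. The total is at most $e^{3D}(6m)^d\le e^{5D}m^d$. ∎

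The only probabilistic ingredient is the following standard bound.

**Lemma 11.** *For deterministic $g\in\mathbb R^{\mathcal A}$ and $s,y>0$,*
$$\mathbb P\left(\exists t:\ \|g\|_{N_t}\le s\ \text{ and }\ X_t(g)>s\sqrt{2y}\right)\le e^{-y}.$$

*Proof.* With $\lambda=\sqrt{2y}/s$, the process $\exp(\lambda X_t(g)-\lambda^2\|g\|_{N_t}^2/2)$ is a nonnegative supermartingale starting at one. On the stated event it exceeds $e^y$. Apply Ville's inequality. ∎

We now combine the lemmas. For $i=0,1,\dots$, set
$$J_i=2^i,\qquad T_i=2^{J_i},\qquad\xi_i=\log(J_i^r/\delta),\qquad m_i=\lceil1+\xi_i/d\rceil^2 .$$
For $(n,p)$ in a class of $\mathcal P_{T_i}$, let
$$g_0=[p]_{m_i},\qquad g_j=[p]_{m_i4^j}-[p]_{m_i4^{j-1}}\quad(j\ge1).$$
Then $p=\sum_{j\ge0}g_j$. The grids are nested, so $g_j$ is determined by $[p]_{m_i4^j}$. By Lemma 10, it takes at most $e^{5D}(m_i4^j)^d$ values in each class. Coordinatewise, $|g_0|\le|p|$ and $|g_j|\le|p-[p]_{m_i4^{j-1}}|$. Hence $\|g_j\|_n\le s_j$, where
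$$s_0=1,\qquad s_j=2^{1-j}\sqrt{3/m_i}\quad(j\ge1).$$

For every $i$, every class, every $j$, and every possible value of $g_j$, apply Lemma 11 with $s=s_j$ and
$$y_{i,j}=\xi_i+11D+d\log(m_i4^j)+\log\big(2^{j+1}(i+1)(i+2)\big).$$
The total failure probability is at most
$$\sum_{i,j\ge0}e^{6D}J_i^r\cdot e^{5D}(m_i4^j)^d\cdot e^{-y_{i,j}}=\sum_{i,j\ge0}\frac{\delta}{2^{j+1}(i+1)(i+2)}=\delta .$$

Suppose no failure occurs. Fix $t$, and let $i$ be the least index with $t\le T_i$. Since $y_{i,0}\ge11d$, we have $y_{i,j}\le(1+j)y_{i,0}$. Jensen's inequality gives $\sum_{j\ge1}2^{-j}\sqrt{1+j}\le\sqrt3$. So every $p$ in (3) satisfies
$$X_t(p)\le\sum_{j\ge0}s_j\sqrt{2y_{i,j}}\le\sqrt{2y_{i,0}}\left(1+\frac6{\sqrt{m_i}}\right).$$
Squaring, and using $\xi_i/\sqrt{m_i}\le d$,
$$\mathrm{Err}_t(\hat\theta_t)\le2y_{i,0}\left(1+\frac{48}{\sqrt{m_i}}\right)\le2\xi_i+96d+98(y_{i,0}-\xi_i).$$

It remains to simplify. Since $i\le\xi_i/\log2$, we have $2(i+1)(i+2)\le6(1+\xi_i)^2\le6(1+\xi_i/d)^{2d}$. Therefore
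$$y_{i,0}-\xi_i\le11D+2d\log2+\log6+4d\log(1+\xi_i/d).$$
By the choice of $i$, $J_i\le3(1+\log t)$, so $\xi_i\le x_t+2d$. It follows that $y_{i,0}-\xi_i\le19D+4d\log(1+x_t/d)$, and
$$\mathrm{Err}_t(\hat\theta_t)\le2x_t+1962D+392\,d\log(1+x_t/d)\le\beta_r(t,\delta).\qquad∎$$

## B Proof of Theorem 5

The upper bound follows from Theorem 3, because $\beta_r(t,\delta)/(2\log\log t)\to r$ for every $\delta$. For the lower bound, we reduce to $r$ independent arms.

**Lemma 12.** *There are a basis $a_1,\dots,a_d\in\mathcal A$ of $\mathbb R^d$ and a basis of $U$ of the form $v_j=a_j+\sum_{i>r}c_{ji}a_i$, $j\le r$, with $|c_{ji}|\le1$. Suppose only $a_1,\dots,a_d$ have been selected by time $t$, with counts $n_1,\dots,n_d\ge1$. Then for every $\tilde\theta$,*
$$\mathrm{Err}_t(\tilde\theta)\ge\frac1{1+\kappa}\sum_{j\le r}n_j\big(v_j^\top(\tilde\theta-\theta)\big)^2,\qquad\kappa=\frac{d^2\max_{j\le r}n_j}{\min_{i>r}n_i},$$
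*with $\kappa=0$ if $r=d$.*

*Proof.* Express any basis of $U$ in any basis drawn from $\mathcal A$, obtaining an $r\times d$ matrix. Renumber so that the first $r$ columns form a minor of largest absolute determinant, and multiply by the inverse of that submatrix. Cramer's rule gives $|c_{ji}|\le1$.

We have $\|\sum_iw_ia_i\|_t^2=\sum_iw_i^2/n_i$. By Cauchy–Schwarz, $\|\sum_j\lambda_jv_j\|_t^2\le(1+\kappa)\sum_j\lambda_j^2/n_j$. Now take $\lambda_j=n_jv_j^\top(\tilde\theta-\theta)$. ∎

Let $S(n)$ be a standard Gaussian random walk. We claim that there is a deterministic $\gamma_T$ with $\gamma_T/(2\log\log T)\to1$ such that
$$\mathbb P\left(\max_{T^{1/4}\le n\le T^{1/2}}S(n)^2/n\ge\gamma_T\right)\to1.\tag{5}$$
To see this, let $q=\lceil\log\log T\rceil$ and consider the powers of $q$ in the stated range. The standardized increments between consecutive powers are $R$ independent standard normal variables $\zeta_l$, where $\log R/\log\log T\to1$. By the triangle inequality, the maximum of $|S(n)|/\sqrt n$ over these powers is at least
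$$\frac{\sqrt{1-1/q}}{1+q^{-1/2}}\max_l|\zeta_l|.$$
Since $\max_l|\zeta_l|/\sqrt{2\log R}\to1$ in probability, (5) follows.

Generate the noise from a separate i.i.d. sequence for each action, which does not change the law of the data [10, Section 4.6]. Let $S_i(n)$ be the sum of the first $n$ noise terms of $a_i$. For the given $\theta$, this is a function of the observations.

The policy works in phases, with $T_k=2^{4^k}$. In phase $k$, it selects each $a_j$, $j\le r$, until its count $n$ first lies in $[T_k^{1/4},T_k^{1/2}]$ and satisfies $S_j(n)^2/n\ge\gamma_{T_k}$, or until $n=T_k^{1/2}$. It then brings the count of each $a_i$, $i>r$, to $T_k$. Since $T_k^{1/4}=T_{k-1}$, the ranges of different phases do not overlap.

Phase $k$ ends at a time $t_k\le dT_k$, at which $\kappa\le d^2T_k^{-1/2}$. Moreover,
$$\sqrt{n_j}\,v_j^\top(\hat\theta_{t_k}-\theta)=\frac{S_j(n_j)}{\sqrt{n_j}}+\sqrt{n_j}\sum_{i>r}c_{ji}\frac{S_i(T_k)}{T_k},$$
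and the last term tends to zero in probability. Fix $\eta>0$. By Lemma 12 and (5), the probability that $\mathrm{Err}_{t_k}(\hat\theta_{t_k})\ge(1-\eta)2r\log\log t_k$ tends to one. Events whose probabilities tend to one occur infinitely often almost surely. Letting $\eta\downarrow0$ completes the proof. ∎

## C Proofs of Theorems 6 and 7

We begin with the quantized feedback design. Write $\theta=(f,\phi_1,\dots,\phi_{d-1})$, with coordinate vectors $e_0,\dots,e_{d-1}$. When $V_t$ is invertible, let $H=\|e_0\|_t^{-2}$ and $\hat f=e_0^\top\hat\theta_t$.

**Lemma 13.** *There is an absolute constant $M_0$ such that the following holds for all integers $M\ge M_0$ and $d\ge2$. There are a spanning set of $(2M+1)(d-1)$ actions, a deterministic policy of fixed length $t\le dM^{5/2}$, and a prior supported on $\{f=1\}$, such that the laws $P_0$ and $P_1$ of the data under $\theta=0$ and under the prior satisfy:*

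1. $d_{\mathrm{KL}}(P_0\|P_1)\le(d-1)M^{-5/4}$.
2. *With $P_0$-probability at least $0.9$, $V_t$ is invertible and $H(2\hat f-1)\ge\frac d8\log M$.*

*Proof.* Set
$$n_0=M^2,\qquad n=n_0\lfloor\sqrt M\rfloor,\qquad h=M^{-15/8},\qquad\rho=Mh.$$
Let $G=\{jh:j\in\mathbb Z,\ |j|\le M\}$, and let $q(y)$ be the element of $G$ between $0$ and $y$ that is closest to $y$. The actions are $e_i+ze_0$ for $1\le i<d$ and $z\in G$. Under the prior, $f=1$ and the $\phi_i$ are independent $N(0,1/n_0)$.

The policy spends $n$ consecutive steps on each $i$. Within a block, it starts from $\bar\phi_0=0$. At step $k$ it uses $z_k=-q(\bar\phi_{k-1})$, observes $Y_k$, and updates
$$\bar\phi_k=\bar\phi_{k-1}+\frac{Y_k-\eta_k}{n_0+k},\qquad\eta_k=\bar\phi_{k-1}+z_k .$$

We first bound the divergence. Under $P_1$, the posterior of $\phi_i$ after $k$ steps is $N(\bar\phi_k,1/(n_0+k))$. The conditional law of $Y_k$ is therefore $N(\eta_k,1+s_k)$, with $s_k=1/(n_0+k-1)$. Under $P_0$ it is $N(0,1)$. The divergence of the latter from the former is at most $(\eta_k^2+s_k^2)/2$, and $\sum_ks_k^2\le2/n_0$.

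Since $\eta_k$ lies between $0$ and $\bar\phi_{k-1}$, we have $|\bar\phi_{k-1}-\eta_k/(n_0+k)|\le|\bar\phi_{k-1}|$. By induction, $\mathbb E_0\cosh(\lambda\bar\phi_k)\le e^{\lambda^2/(2n_0)}$ for all $\lambda$, so $P_0(|\bar\phi_k|>y)\le2e^{-n_0y^2/2}$. As $\eta_k^2\le h^2+(|\bar\phi_{k-1}|-\rho)_+^2$, integrating the tail gives
$$\mathbb E_0\eta_k^2\le h^2+\frac4{n_0}e^{-n_0\rho^2/2}.$$
By the chain rule, each block contributes at most
$$\tfrac12\left(2M^{-2}+M^{-5/4}+4\sqrt M\,e^{-M^{1/4}/2}\right),$$
which is at most $M^{-5/4}$ for large $M$. This proves the first claim.

For the second, let $\mathrm{RSS}(f)=\min_\phi\sum_{i,k}(Y_{ik}-fz_{ik}-\phi_i)^2$, and let $\Lambda=\log(dP_0/dP_1)$. Integrating over the Gaussian prior,
$$2\Lambda=(d-1)\log(1+n/n_0)+\min_\phi\Big\{\sum_{i,k}(Y_{ik}-z_{ik}-\phi_i)^2+n_0\|\phi\|^2\Big\}-\sum_{i,k}Y_{ik}^2 .$$
The minimum is at least $\mathrm{RSS}(1)$. Also, $\sum Y_{ik}^2=\mathrm{RSS}(0)+\chi$, where $\chi=\sum_i(\sum_kY_{ik})^2/n$ has mean $d-1$ under $P_0$. Hence
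$$\mathrm{RSS}(0)-\mathrm{RSS}(1)\ge\tfrac12(d-1)\log M-\chi-2\Lambda .$$
Since $\mathbb E_0\Lambda_-\le\mathbb E_0e^{-\Lambda}=1$, the first claim gives $\mathbb E_0[\chi+2\Lambda_+]\le5(d-1)$. By Markov's inequality, with probability at least $0.9$,
$$\mathrm{RSS}(0)-\mathrm{RSS}(1)\ge(d-1)\left(\tfrac12\log M-50\right)\ge\tfrac d8\log M,$$
provided $M_0$ is large enough. On this event $\mathrm{RSS}$ is not constant, so $V_t$ is invertible and $\mathrm{RSS}(f)=\mathrm{RSS}(\hat f)+H(f-\hat f)^2$. The left side therefore equals $H(2\hat f-1)$. ∎

*Proof of Theorem 6.* Let $M=\lfloor K/(3d)\rfloor$. If $M\ge M_0$, use Lemma 13 with $U$ spanned by $e_0$. With probability at least $0.9$,
$$\mathrm{Err}_t(\hat\theta_t)=H\hat f^2\ge H(2\hat f-1)\ge\tfrac d8\log M\ge cD .$$

If $M<M_0$, then $D\le Cd$, and a familiar example suffices (cf. [10, Exercise 20.2]). Use the standard basis and $v=(1,\dots,1)$. Select each action once, and once more if its first outcome is negative. The $d$ sample means are independent, with mean $1/\sqrt{8\pi}$ and variance at most one, and $\|v\|_t^2\le d$. Chebyshev's inequality gives the claim when $d$ exceeds an absolute constant. For bounded $d$, take $v$ to be an action and select it once, which gives a $\chi^2_1$ error. ∎

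The next lemma supplies the iterated logarithm for arbitrary estimators.

**Lemma 14.** *For all sufficiently large integers $R$, there are a prior on $\mu$ and a stopping time $1\le\tau\le2^{6R}$ for i.i.d. $N(\mu,1)$ observations with the following property. With probability at least $4/5$, the posterior at time $\tau$ satisfies*
$$\inf_{y\in\mathbb R}\ \mathbb P\left(\tau(y-\mu)^2\ge\tfrac1{32}\log R\ \middle|\ Y_1,\dots,Y_\tau\right)\ge\tfrac14 .$$

*Proof.* Let $\mu$ be uniform on the points $\epsilon_l=2^{-R-l}$, $l=1,\dots,R$, and let $\pi_n(l)$ be the posterior after $n$ observations. Let $\tau$ be the first $n$ with $\max_l\pi_n(l)\ge1/2$, capped at $2^{6R}$, and let $\hat l$ maximize $\pi_\tau$. We show that, with probability tending to one as $R\to\infty$,
$$\tfrac12\le\pi_\tau(\hat l)\le\tfrac34\qquad\text{and}\qquad\tau\epsilon_{\hat l}^2\ge\tfrac12\log R.\tag{6}$$
This suffices, because every $y$ is at distance at least $\epsilon_{\hat l}/4$ either from $\epsilon_{\hat l}$ or from all the other points.

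When $\mu=\epsilon_l$, with $S(n)$ the sum of the noise terms,
$$\log\frac{\pi_n(l)}{\pi_n(l')}=(\epsilon_l-\epsilon_{l'})S(n)+\frac n2(\epsilon_l-\epsilon_{l'})^2.\tag{7}$$
At $n=2^{6R}$, we have $|S(n)|\le2^{4R-2}$ with probability tending to one. Since $|\epsilon_l-\epsilon_{l'}|\ge2^{-2R}$, (7) is then at least $2^{2R-2}\ge\log R$ for all $l'\ne l$. So the posterior reaches $1/2$ by the cap.

Also with probability tending to one, the first $2^{6R}$ observations are all at most $R$ in absolute value. Each then multiplies a posterior probability by at most $\exp(2^{-R}(R+1))\le3/2$. Thus $\pi_\tau(\hat l)\le3/4$.

Finally, let $E$ be the event that $\pi_\tau(\hat l)\ge1/2$ and $\tau\epsilon_{\hat l}^2<\frac12\log R$. Conditioning on the data gives $\mathbb P(E)\le2\,\mathbb P(E,\mu=\epsilon_{\hat l})$. Suppose that $\mu=\epsilon_l$ with $l\le R-\sqrt R$, and that $E$ holds with $\hat l=l$. Then some $l'>l$ has $\pi_\tau(l)/\pi_\tau(l')\ge\sqrt R$. By (7), $\epsilon_l|S(n)|\ge\frac14\log R$ for some $n\le(\log R)/(2\epsilon_l^2)$. Kolmogorov's inequality bounds the probability of this by $8/\log R$. Hence
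$$\mathbb P(E)\le\frac{16}{\log R}+\frac{2(\sqrt R+1)}R\to0,$$
which proves (6). ∎

*Proof of Theorem 7.* The upper bound follows from Theorem 3. For the lower bound, it suffices to treat the three terms separately.

*The term $\log(1/\delta)$.* Select each action of a basis once, and take $v\in U$ with $\|v\|_t=1$. The parameters $0$ and $\Delta V_t^{-1}v$ differ by $\Delta$ in $v^\top\theta$, and their mean observation vectors are at distance $\Delta$. A valid $\beta<\Delta^2/4$ gives a test between them with both error probabilities at most $\delta$. This requires $\Phi(-\Delta/2)\le\delta$, where $\Phi$ is the standard normal distribution function. Hence $\beta^*\ge\Phi^{-1}(1-\delta)^2\ge c\log(1/\delta)$.

In particular, $\beta^*\ge c$. Since $d\le\sqrt K$ and $r\le T^{1/6}$, we may assume that $K$ exceeds an absolute constant when treating $d\log K$, and that $T$ does when treating $r\log\log T$.

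*The term $d\log K$.* Let $M=\lfloor K/(3d)\rfloor\ge\sqrt K/4$. Use Lemma 13, whose policy has length at most $K^3\le T$, with any $U$ containing $e_0$. Theorem 3, applied to the span of $e_0$, gives $H\hat f^2\le Cd\log K$ with $P_0$-probability at least $0.9$. On the event in Lemma 13, $2H\hat f\ge\frac d8\log M$. When both hold,
$$H=\frac{(H\hat f)^2}{H\hat f^2}\ge c\,d\log K .$$
So the event $E=\{V_t\text{ is invertible and }H\ge c\,d\log K\}$, which is determined by the data, has $P_0(E)\ge0.8$.

Since $d\le4M$, we have $d_{\mathrm{KL}}(P_0\|P_1)\le4M^{-1/4}$. By Pinsker's inequality, the total variation distance is at most $0.1$ for large $K$. Every estimator $\tilde f=e_0^\top\tilde\theta_t$ therefore satisfies
$$P_0\left(E,\ |\tilde f|\ge\tfrac12\right)+P_1\left(E,\ |\tilde f-1|\ge\tfrac12\right)\ge0.7 .$$
Since $\mathrm{Err}_t(\tilde\theta_t)\ge H(\tilde f-f)^2$, there is a $\theta$ under which the error is at least $\frac c4d\log K$ with probability at least $0.35>\delta$.

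*The term $r\log\log T$.* Take any $\mathcal A$ and $U$, with the bases of Lemma 12, and let $R=\lfloor\frac1{12}\log_2T\rfloor$. Draw $\mu_j=a_j^\top\theta$, $j\le r$, independently from the prior of Lemma 14, and set $a_i^\top\theta=0$ for $i>r$. Then $v_j^\top\theta=\mu_j$.

Select each $a_j$, $j\le r$, until its stopping time $\tau_j$, and then select each remaining basis action $d^22^{6R}$ times. This ends at a time $t\le d^32^{6R}\le T$, with $\kappa\le1$. Given all the data, the posterior of $\mu_j$ depends only on the observations of $a_j$. For any estimator, let $Z$ count the $j\le r$ with
$$\tau_j\big(v_j^\top\tilde\theta_t-\mu_j\big)^2\ge\tfrac1{32}\log R .$$
By Lemma 14, $\mathbb EZ\ge r/5$. As $Z\le r$, it follows that $\mathbb P(Z\ge r/10)\ge1/9$. By Lemma 12, there is a $\theta$ under which
$$\mathrm{Err}_t(\tilde\theta_t)\ge\frac{r\log R}{640}\ge c\,r\log\log T$$
with probability at least $1/9>\delta$. ∎
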